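# No Length-independent Feature Maps for String Alignment Kernels with Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature maps make kernel methods practical on large collections of strings. For alignment kernels, such maps have been built from *edit distance with moves (EDM)*, which embeds into $L_1$ with nearly logarithmic distortion. However, a kernel responds only to small distances, and the guarantee for these deteriorates with the string length $L$. Ordinary edit distance has two remedies: an embedding whose guarantees do not depend on $L$, and exact sketches of polylogarithmic size. We prove that EDM has neither. First, EDM does not coarsely embed into Hilbert space. If a normalized positive definite kernel is at least $1-\varepsilon$ on strings one move apart, then it is at least $1-O_\gamma(\varepsilon)$ on some pair at distance at least $(\log\log L)^{1-\gamma}$, for every fixed $\gamma>0$. Second, deciding whether EDM is at most five requires sketches of $\Omega(\sqrt{L/\log L})$ bits and one-pass memory of $\Omega(L/\log L)$ bits. All results are unconditional and hold for binary strings.

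## I. Introduction

Long strings are a basic form of data in biology, chemistry and text analysis. Alignment kernels allow them to be classified by support vector machines, but evaluating a kernel on every pair of strings is too expensive for large collections.

*Feature maps* avoid this cost by converting each string separately into a short vector. Tabei, Yamanishi and Pagh [1] applied this approach to the alignment kernel
$$k_\beta(S,S')=\exp(-EDM(S,S')/\beta).$$
They embed the strings into $L_1$ by *edit sensitive parsing (ESP)* [3] and then compute space-efficient random Fourier features [2]. Their concentration bound controls the second step. In the first step, one move may be charged as much as $O(\log L\log^*L)$. For a fixed bandwidth $\beta$, the similarity guaranteed to two almost identical strings therefore tends to zero as $L$ grows.

The same paper also uses the *CGK embedding* [4] of ordinary edit distance, whose guarantee depends only on the distance. Ordinary edit distance also has small sketches from which bounded distances are recovered exactly [5]. EDM is usually regarded as the easier of the two metrics to embed. A basic question is thus whether it has counterparts of these tools, which would give feature maps for $k_\beta$ that remain faithful on long strings.

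*Contribution.* We answer both parts of this question negatively (Table I).

1. **No length-independent embedding.** Every Hilbert-space embedding with displacement at most one per move leaves some pair at distance at least $(\log\log L)^{1-\gamma}$ within constant displacement (Theorem 1). There is no restriction on dimension, running time or memory.
2. **No small sketches.** Every $N\times N$ binary matrix is realized by the relation $EDM\le5$ on strings of length $O(N^2\log N)$ (Theorem 2). For every $\beta\ge1$, estimating $k_\beta$ within a universal constant takes $\Omega(\sqrt{L/\log L}/\beta)$ bits per string, whatever the decoder.
3. **No small working memory.** Deciding $EDM\le5$ in one pass takes $\Omega(L/\log L)$ bits, which is optimal up to the logarithmic factor.

The first result is the main one, and its proof has three steps. (i) We turn an arbitrary kernel into a random assignment of phases to words that is almost multiplicative. (ii) We show that, at most scales, such an assignment can be corrected so that flipping a bit has a locally predictable effect. (iii) We construct distant strings that no locally predictable assignment separates.

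**Table I. Guarantees for strings of length $L$ at small distance $d$.**

| | Length-independent embedding | Bits in an exact sketch | One-pass memory |
|---|---|---|---|
| Edit distance | Yes [4] | $\mathrm{poly}(d\log L)$ [5] | $\mathrm{poly}(d\log L)$ [5] |
| EDM (this study) | No | $\Omega(\sqrt{L/\log L})$ at $d=5$ | $\Omega(L/\log L)$ at $d=5$ |

## II. Related Work

*ESP* [3] embeds EDM into $L_1$ with distortion $O(\log L\log^*L)$. For permutations, recording adjacent pairs gives constant distortion [7], so repeated substrings are essential to Theorem 1.

*CGK* [4] is a random map into Hamming space. With probability $1-\varepsilon$, it sends long strings at edit distance $d$ to strings at distance between $\Omega(d)$ and $O(d^2/\varepsilon^2)$. Belazzougui and Zhang [5] used it to obtain exact sketches and streaming algorithms, and Koucký and Saks [6] later reduced the sketch size. With moves, short messages are known to suffice when the decoder holds one of the two strings [8]. Theorem 2 shows that this assumption cannot be dropped.

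*Distortion lower bounds* for ordinary edit distance [9], [10] have recently reached $\exp(\Omega(\sqrt{\log L\log\log L}))$ [11]. As the existence of CGK shows, a distortion lower bound does not exclude a length-independent embedding. Neither does the failure of exact positive definiteness, which was proved for edit kernels in [15].

*Space lower bounds* are known for approximating rearrangement distances in streams [12], [13], at distances that grow with the input. At constant edit distance, large lower bounds are known for linear sketches [14]. Ours apply to arbitrary sketches at constant distance.

Several ingredients of our proofs are borrowed. Averaging a kernel over an abelian group goes back to Aharoni, Maurey and Mityagin [16], and correcting an almost multiplicative function is in the spirit of linearity testing [17]. Substring counts as a distance bound are due to Ukkonen [18]. Section VI uses the odd-cycle potential of Bafna and Pevzner [19], a necklace of 3-cycles of the kind studied by Elias and Hartman [20], and a shared-table argument from simultaneous communication [21].

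## III. Edit Distance with Moves

A *move* exchanges two adjacent substrings, turning $ABCD$ into $ACBD$. The distance $EDM(S,S')$ is the least number of moves and single-character insertions, deletions and replacements that turn $S$ into $S'$.

Let $\mathcal Q$ be a set of strings of length $q$, and let $\mathrm{occ}(S)$ count the occurrences in $S$ of members of $\mathcal Q$. One operation destroys at most $3q$ windows of length $q$ and creates at most $3q$. Hence
$$|\mathrm{occ}(S)-\mathrm{occ}(S')|\le3q\cdot EDM(S,S').\tag{1}$$

A *normalized kernel* is a function $\kappa(S,S')=\langle\psi(S),\psi(S')\rangle$, where the $\psi(S)$ are unit vectors in a real Hilbert space. Gaussian kernels on Hilbert space, Laplacian kernels on $L_1$, and averages of normalized kernels are of this form.

We use one probabilistic fact. Let $\xi$ be a function of $N$ independent blocks, and let $p$ be a uniform block index. Then
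$$\mathbf E\,\big|\mathbf E[\xi\mid p,\text{ block }p]-\mathbf E\xi\big|^2\le \mathrm{Var}(\xi)/N.\tag{2}$$
This holds because the $N$ centered conditional expectations are projections of $\xi-\mathbf E\xi$ onto mutually orthogonal subspaces. For a random variable, $\|\xi\|$ denotes $(\mathbf E|\xi|^2)^{1/2}$.

## IV. Almost Multiplicative Phases

This section studies a function $g$ from binary words to the complex unit circle. We show that if $g$ approximately factors around every block, then it approximately factors across two interleaved sets of positions. Adding the errors position by position would not work, since each error is a constant and the number of positions is unbounded. We therefore correct $g$ first.

Fix integers $m\ge1000$ and $R\ge16$, and put $\delta=1/m$. Let $\ell_0<\dots<\ell_n$ be powers of $R$. A *level-$j$ word* is a binary word of length $\ell_j$.

For $j<l$, a level-$l$ word splits into consecutive level-$j$ blocks. Choose a uniform level-$l$ word $W$ and one of these blocks uniformly. We write $W=(w,y)$, where $w$ is the content of the block and $y$ records its index and all bits outside it. Note that $w$ and $y$ are independent. Throughout the section we assume that, for all $j<l$, there is a unit-modulus function $v$ with
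$$\|g(W)-g(w)v(y)\|\le\delta/4.\tag{3}$$

### A. Local predictions

Let $W$ be a uniform level-$l$ word and $x$ an independent uniform position. Let $W^0$ and $W^1$ be $W$ with bit $x$ set to $0$ and $1$. For $j\le l$, the *view* $V_j$ consists of the offset of $x$ in its level-$j$ block and the other bits of that block. Each view determines the views of lower levels.

For a complex function $f$ on level-$l$ words and $i\le l$, define
$$e_i(f)=\min_u\ \mathbf E\,|f(W^1)-u(V_i)f(W^0)|^2,$$
where $u$ ranges over unit-modulus functions. This quantity is nonincreasing in $i$.

Call $f$ *admissible* if $|f|\le1$ everywhere and $\|f-g\|\le\delta$. Let $\alpha(i,l)$ be the minimum of $e_i(f)$ over admissible functions at level $l$. Clearly $\alpha(i,l)\le4$.

Let $P(z)$ be the point of the closed unit disc nearest to $2z$. The map $P$ is 2-Lipschitz, commutes with rotations, and equals $z/|z|$ when $|z|\ge1/2$. The following elementary inequality is proved in the appendix.

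**Lemma 1.** *Let $X_0,X_1$ have norm at most one in a complex Hilbert space, and let $v$ be a unit vector. Put $z_t=\langle X_t,v\rangle$, $b=2-|z_0|^2-|z_1|^2$ and $\mu=\min_{|u|=1}\|X_1-uX_0\|^2$. Then, whenever $|u|=1$,*
$$|P(z_1)-uP(z_0)|^2\le48\big(\|X_1-uX_0\|^2-\mu\big)+16\,b\mu.$$

### B. Error reduction

The next lemma reduces the prediction error. The corrected function remains within the same distance $\delta$ of $g$, so the lemma can be iterated.

**Lemma 2.** *Let $s\ge\ln R$ be an integer, and let $2ms\le l\le n$. Then*
$$\frac1{ms}\sum_{j=l-ms}^{l-1}\alpha(j-s,j)\le500\left(\frac{\alpha(l-2ms,l)}m+\frac1R\right).$$

*Proof.* Put $i=l-2ms$, and let $f$ and $u_0$ attain $a=\alpha(i,l)$. Fix $j$ in the range of the sum, so that $j-s\ge i$, and take $v$ from (3).

*Step 1: an admissible function at level $j$.* Define
$$F(w)=\mathbf E_y\big[f(w,y)\overline{v(y)}\big],\qquad \lambda=\mathbf E\big[f(W)\overline{g(W)}\big].$$
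Admissibility gives $|\lambda-1|\le\delta$ and $\mathrm{Var}(f\bar g)\le\delta^2$.

By (3), $F(w)\overline{g(w)}$ is within $\delta/4$ in norm of $\mathbf E[f(W)\overline{g(W)}\mid w]$. By (2) and Jensen's inequality, the latter is within $\delta/\sqrt R\le\delta/4$ of $\lambda$. Thus $\|F-\lambda g\|\le\delta/2$.

Since $P(\lambda g)=(\lambda/|\lambda|)g$ and $P$ is 2-Lipschitz, the function $f_j=(\bar\lambda/|\lambda|)P(F)$ is admissible. Moreover, $b(w)=1-|F(w)|^2$ lies in $[0,1]$ and has mean
$$\bar b\le2\|F-g\|\le3\delta.$$

*Step 2: its prediction error.* Take $w$ to be the level-$j$ block containing $x$. The view $V_j$ determines its two versions $w^0,w^1$ and is independent of $y$.

For each value of $V_j$, apply Lemma 1 to $X_t=f(w^t,\cdot)$, with $u=u(V_{j-s})$ optimal for $e_{j-s}(f)$. The mean of $\|X_1-uX_0\|^2$ is $e_{j-s}(f)$, and the mean of $\mu$ is $e_j(f)$. The same $u$ is a valid predictor for $f_j$, so
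$$\alpha(j-s,j)\le48\big(e_{j-s}(f)-e_j(f)\big)+16\,\mathbf E\big[(b(w^0)+b(w^1))\mu\big].\tag{4}$$

*Step 3: the last term of (4).* Let $h=|f(W^1)-u_0(V_i)f(W^0)|^2$ and $h_j=\mathbf E[h\mid V_j]$. The $h_j$ form a martingale with values in $[0,4]$ and mean $a$. We have $\mu\le h_j$, because $V_j$ determines $u_0(V_i)$.

Put $\Delta_j=(\sqrt{h_j}-\sqrt{h_{j-1}})^2$, so that $h_j\le2h_{j-1}+2\Delta_j$. Since bit $x$ is uniform and independent of $V_j$,
$$\mathbf E\big[(b(w^0)+b(w^1))\mu\big]\le4\,\mathbf E[b(w)h_{j-1}]+4\,\mathbf E\Delta_j.$$

The view $V_{j-1}$ sees only one of at least $R$ blocks of $w$, chosen uniformly. By (2), $\mathbf E[b(w)\mid V_{j-1}]$ has variance at most $\bar b/R$. Also $\mathbf Eh_{j-1}^2\le4a$. The Cauchy–Schwarz inequality gives
$$\mathbf E[b(w)h_{j-1}]\le\bar ba+2\sqrt{\bar ba/R}\le2\bar ba+1/R\le6\delta a+1/R.$$
Consequently, the last term of (4) is at most
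$$384\,\delta a+64/R+64\,\mathbf E\Delta_j.\tag{5}$$

*Step 4: summation over $j$.* The differences $e_{j-s}(f)-e_j(f)$ sum to at most $sa$, because $e_j(f)$ is nonnegative, nonincreasing and equal to $a$ at $j=i$.

The inequality $(\sqrt p-\sqrt q)^2\le p\ln(p/q)-p+q$ and the martingale property give
$$\mathbf E\Delta_j\le\mathbf E[h_j\ln h_j]-\mathbf E[h_{j-1}\ln h_{j-1}].$$
Each expectation on the right lies between $a\ln a$ and $a\ln4$. Therefore
$$\sum_j\mathbf E\Delta_j\le a\ln(4/a)\le a\ln R+4/R\le sa+4/R.$$
Averaging (4) and using (5) yields the bound $496a/m+320/R$. ∎

**Lemma 3.** *Put $s_t=\lceil\ln R\rceil(2m)^t$. For every integer $T\ge0$ there is a set $J\subseteq\{1,\dots,n\}$, omitting at most $2s_T$ of the $n+1$ levels, such that*
$$\sum_{j\in J}\alpha(j-1,j)\le n\big(4(500/m)^T+1000/R\big).$$

*Proof.* For $0\le t\le T$, let
$$J_t=\{j:s_T\le j\le n-s_T+s_t\},\qquad \Sigma_t=\sum_{j\in J_t}\alpha(j-s_t,j).$$
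If $t<T$ and $j\in J_t$, then the levels $j+1,\dots,j+ms_t$ all belong to $J_{t+1}$. Summing Lemma 2 with $s=s_t$ over $l\in J_{t+1}$ thus gives
$$\Sigma_t\le(500/m)\Sigma_{t+1}+500n/R.$$
Now use $\Sigma_T\le4n$, $500/m\le1/2$ and $\alpha(j-1,j)\le\alpha(j-s_0,j)$, and take $J=J_0$. ∎

### C. Interleaved flips

Let $2K$ divide $R$. Split a level-$j$ word into $R$ equal *segments*, and arrange them in consecutive *groups* of $2K$. Choose a uniform group, and choose a uniform position in each of its segments. Let $A$ contain the positions chosen in odd-numbered segments and $B$ those in even-numbered segments. We write $W\oplus A$ for $W$ with the bits in $A$ flipped.

**Lemma 4.** *Let $j\ge1$, let $W$ be a uniform level-$j$ word independent of $A,B$, and put*
$$Q=\frac{g(W)\,g(W\oplus A\oplus B)}{g(W\oplus A)\,g(W\oplus B)}.$$
*Then $\mathbf E|Q-1|^2\le32\delta^2+16K\alpha(j-1,j)$.*

*Proof.* Let $f$ and $u$ attain $\alpha(j-1,j)$. For a position $x$, let $u_x(W)$ be $u(V_{j-1})$ if bit $x$ of $W$ is one, and its conjugate otherwise. It depends only on the segment containing $x$. Define
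$$(T_xf)(W)=u_x(W)f(W\oplus\{x\}).$$
Each $T_x$ is a unitary involution, and operators from different segments commute. The mean of $\|T_xf-f\|^2$ over all $x$ is $\alpha(j-1,j)$.

Fix $A$ and $B$, and put $T_A=\prod_{x\in A}T_x$. On a common eigenspace where $T_A=-1$, at least one factor equals $-1$. Hence
$$\|T_Af-f\|^2\le\sum_{x\in A\cup B}\|T_xf-f\|^2.$$
The right side has mean $2K\alpha(j-1,j)$ over $A$ and $B$.

Let $\rho=(T_Ag)/g$. Flipping $B$ changes no $u_x$ with $x\in A$, so $Q=\rho(W\oplus B)/\rho(W)$. It follows that
$$\|Q-1\|\le2\|T_Ag-g\|\le4\delta+2\|T_Af-f\|.$$
Squaring and averaging proves the lemma. ∎

## V. Limits of Alignment Kernels

We now derive assumption (3) from stability under a single move.

**Theorem 1.** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that the following holds for all sufficiently large $L$. Let $\Phi$ map $\{0,1\}^L$ into a Hilbert space, with $\|\Phi(S)-\Phi(S')\|\le1$ whenever $S$ and $S'$ differ by one move. Then some $S,S'\in\{0,1\}^L$ satisfy*
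$$EDM(S,S')\ge(\log\log L)^{1-\gamma}\qquad\text{and}\qquad\|\Phi(S)-\Phi(S')\|^2\le C_\gamma.$$

*Proof.* Choose $m\ge1000$ with $500/m\le(2m)^{-(1-\gamma/4)}$. Put $\delta=1/m$ and $M=10^5m^2$. We prove the theorem with $C_\gamma=M$. Set
$$H=\left\lfloor\frac{\log\log L}{3\log\log\log L}\right\rfloor,\quad K=\lceil H^{1-\gamma/2}\rceil,\quad R=2KH,\quad\Lambda=R^{H+2}.$$
The *scales* are the lengths $R^2,\dots,R^{H+1}$. Let $T$ be the largest integer with $s_T\le H/100$. Then $(500/m)^T=O_\gamma((\log H/H)^{1-\gamma/4})$, so
$$K\big(4(500/m)^T+1000/R\big)=o(1).\tag{6}$$

*Step 1: random phases.* Let $\mathcal W$ be the set of nonempty binary words of length at most $\Lambda$, in a fixed order. For $\mathbf r\in\{0,\dots,M-1\}^{\mathcal W}$, let $S(\mathbf r)$ list $r_w$ copies of each word $w$ in this order, followed by zeros up to length $L$. The list fits, because $\Lambda\le(\log L)^{2/3+o(1)}$ and its length is at most $M\Lambda2^{\Lambda+1}$.

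Regard $\mathbf r$ as a uniform element of the group $\mathbb Z_M^{\mathcal W}$. Consider the normalized kernel
$$\kappa(S,S')=\exp(-\|\Phi(S)-\Phi(S')\|^2/M)=\langle\psi(S),\psi(S')\rangle.$$
The squared norms of the Fourier coefficients of $\mathbf r\mapsto\psi(S(\mathbf r))$ sum to one, so they define a random character. A character assigns a phase $g(w)$ to each $w\in\mathcal W$. Parseval's identity gives, for every integer vector $\mathbf c$,
$$\mathbf E_{\mathbf r}\big[1-\kappa(S(\mathbf r),S(\mathbf r+\mathbf c))\big]=\tfrac12\,\mathbf E_g\Big|\prod_wg(w)^{c_w}-1\Big|^2.\tag{7}$$
The addition $\mathbf r+\mathbf c$ wraps around modulo $M$ with probability at most $\|\mathbf c\|_1/M$. We write $[w]$ for the unit vector indexed by $w$.

*Step 2: most scales are almost multiplicative.* Let $Y$ have length $\Lambda$, let $w$ be one of its blocks at a given scale, and let $Y\setminus w$ be $Y$ with that block deleted. Take $\mathbf c=[w]+[Y\setminus w]-[Y]$.

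If there is no wraparound, then $S(\mathbf r+\mathbf c)$ arises from $S(\mathbf r)$ by at most two moves. The first carries $w$ out of a copy of $Y$ to its place in the list, and the second carries the remainder to its place. The left side of (7) is therefore at most $4/M+3/M$, and
$$\mathbf E_g|g(Y)-g(w)g(Y\setminus w)|^2\le14/M.$$

Call a scale *good* for $g$ if $\|g(Y)-g(w)g(Y\setminus w)\|\le\delta/8$, where $Y$ and the block are uniform. By Markov's inequality, each scale fails to be good with probability at most $896m^2/M<1/100$.

For fixed $g$, the good scales satisfy (3). To see this, take two good scales. Let $W$ be a uniform block of $Y$ at the larger one, and $w$ a uniform block of $W$ at the smaller one. The triangle inequality gives
$$\|g(W)g(Y\setminus W)-g(w)g(Y\setminus w)\|\le\delta/4.$$
Fix the position of $W$ and the bits outside it so that this bound still holds. Then $v(y)=g(Y\setminus w)/g(Y\setminus W)$ is as required.

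*Step 3: a pair with high similarity.* Choose a uniform scale and a uniform word $W$ of that length. Choose $A$ and $B$ as in Section IV-C, and put
$$\mathbf c=[W]+[W\oplus A\oplus B]-[W\oplus A]-[W\oplus B].$$
Let $S=S(\mathbf r)$ and $S'=S(\mathbf r+\mathbf c)$. This distribution does not depend on $g$.

For each $g$, apply Lemmas 3 and 4 with its good scales as the levels. On scales that are not good or are omitted by Lemma 3, use $|Q-1|^2\le4$. Equations (6) and (7) give
$$\mathbf E[1-\kappa(S,S')]\le2\left(\tfrac1{100}+\tfrac2{100}\right)+16\delta^2+o(1)<\tfrac1{10}.$$
With probability at least $4/5$ we thus have $\kappa(S,S')\ge1/2$, and hence $\|\Phi(S)-\Phi(S')\|^2\le M$.

*Step 4: the pair is far apart.* Let $\ell\ge R$ be the segment length, and put $q=3\ell$. Let $\mathcal Q$ consist of the length-$q$ substrings of $W$ lying inside the chosen group. There are more than $(2K-3)\ell$ such windows.

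Each window contains two consecutive full segments, and so meets both $A$ and $B$. It therefore differs from the windows at the same offset in $W\oplus A$ and $W\oplus B$. At a different offset, equality imposes $q$ linearly independent conditions on the bits of $W$. Except with probability at most $2(R\ell)^22^{-3\ell}=o(1)$, no member of $\mathcal Q$ occurs in either of these two words.

Suppose this holds and there is no wraparound. We obtain $S'$ from $S$ by deleting a copy of each of $W\oplus A$ and $W\oplus B$, inserting $W\oplus A\oplus B$, and finally inserting $W$. Each step destroys at most $2q$ occurrences of members of $\mathcal Q$. Hence
$$\mathrm{occ}(S')-\mathrm{occ}(S)\ge(2K-3)\ell-8q=(2K-27)\ell.$$
By (1), $EDM(S,S')\ge(2K-27)/9$, which exceeds $(\log\log L)^{1-\gamma}$ for large $L$.

The failure probabilities in Steps 3 and 4 total at most $1/5+4/M+o(1)<1$, so a pair with both properties exists. ∎

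In particular, EDM has no *coarse embedding* into Hilbert space. That is, there are no functions $\rho_-\to\infty$ and $\rho_+$, independent of $L$, for which every $\{0,1\}^L$ admits a map with
$$\rho_-(EDM(S,S'))\le\|\Phi(S)-\Phi(S')\|\le\rho_+(EDM(S,S')).$$
The same holds for $L_1$, whose distances are squared Hilbert distances. We next state the consequences for kernels and randomized embeddings. Call a pair *distant* if its EDM is at least $(\log\log L)^{1-\gamma}$.

**Corollary 1.** *Let $\varepsilon\in(0,1)$, and let $L$ be sufficiently large in terms of $\gamma$.*

*(i) If a normalized kernel on $\{0,1\}^L$ is at least $1-\varepsilon$ on all pairs one move apart, then it is at least $1-C_\gamma\varepsilon$ on some distant pair.*

*(ii) Let $G$ be a random map from $\{0,1\}^L$ into $L_1$, and let $\theta>0$. Suppose that $\Pr[\|G(S)-G(S')\|_1\le\theta]\ge1-\varepsilon$ for all pairs one move apart. Then some distant pair has $\Pr[\|G(S)-G(S')\|_1\ge\theta/\varepsilon]\le4C_\gamma\varepsilon$.*

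*Proof.* For (i), apply Theorem 1 to $\psi/\sqrt{2\varepsilon}$. For (ii), apply (i) to the kernel $\mathbf E\exp(-\varepsilon\|G(S)-G(S')\|_1/\theta)$, which is at least $1-2\varepsilon$ on pairs one move apart. The stated probability is at most $2C_\gamma\varepsilon/(1-1/e)$. ∎

Part (i) covers the expected inner product of any random unit-norm feature map, as well as the collision probability of any hash family. Part (ii) excludes the guarantee that CGK provides for ordinary edit distance.

## VI. Space Requirements at Constant Distance

Theorem 1 leaves open the possibility of summaries that are decoded by something other than an inner product. We now show that accurate summaries of any kind must be large. The reason is that a character in a part common to both strings can shorten a sequence of moves, depending on where it lies.

### A. Encoding a matrix

Let $Z\in\{0,1\}^{N\times N'}$. The *data characters* are $p_1,\dots,p_N,q_1,\dots,q_N$ and a blank. Every other character occurs exactly once. A *cell* is a data character between two such unique characters, its *guards*.

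Let $U$ consist of $N$ cells holding $q_1,\dots,q_N$, and let $U'$ consist of $N$ cells holding $p_1,\dots,p_N$. Let $D_j$ consist of $N$ cells, the $i$-th of which holds $q_i$ if $Z_{ij}=1$ and the blank otherwise. Define
$$X=\#\ D_1a_1b_1c_1\ \cdots\ D_{N'}a_{N'}b_{N'}c_{N'}\ U\ d\,e\,f\ U'.$$

For a row $i$, let $S_i$ be $X$ with the contents of the $i$-th cells of $U$ and $U'$ exchanged.

A column $j$ splits $X$ into ten blocks $B_0\cdots B_9$. Here $B_1=D_j$, $(B_2,B_3,B_4)=(a_j,b_j,c_j)$, $(B_6,B_7,B_8)=(d,e,f)$ and $B_9=U'$, while $B_0$ and $B_5$ are the two remaining stretches. Every block begins and ends with a unique character. Define
$$S'_j=B_0B_8B_7B_3B_2B_1B_6B_5B_4B_9.$$
Finally, let $S_i^{(t)}$ and $S_j'^{(t)}$ be concatenations of $t$ copies of these strings, with a separate alphabet for each copy.

**Lemma 5.** *If $Z_{ij}=1$, then $5t$ moves turn $S_i^{(t)}$ into $S_j'^{(t)}$. If $Z_{ij}=0$, then at least $16t/3$ moves are needed.*

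*Proof.* Suppose that $Z_{ij}=1$. Write $p=p_i$ and $q=q_i$, and denote blocks by their numbers. Factor $B_1=1^-q\,1^+$, $B_5=5^-q\,5^+$ and $B_9=9^-p\,9^+$ at the $i$-th cells of $D_j$, $U$ and $U'$. Exchanging the bracketed substrings takes each line below to the next:
$$
\begin{aligned}
S_i={}&0\ 1^-\ q\ [1^+\ 2\ 3\ 4\ 5^-\ p]\,[5^+\ 6\ 7\ 8\ 9^-\ q]\ 9^+\\
\to{}&0\ [1^-\ q\ 5^+\ 6\ 7]\,[8\ 9^-\ q\ 1^+\ 2]\ 3\ 4\ 5^-\ p\ 9^+\\
\to{}&0\ 8\ 9^-\ q\ 1^+\ [2\ 1^-\ q\ 5^+]\,[6\ 7\ 3]\ 4\ 5^-\ p\ 9^+\\
\to{}&0\ 8\ [9^-\ q\ 1^+\ 6]\,[7\ 3\ 2\ 1^-\ q\ 5^+\ 4]\ 5^-\ p\ 9^+\\
\to{}&0\ 8\ 7\ 3\ 2\ 1^-\ [q\ 5^+\ 4\ 9^-]\,[q\ 1^+\ 6\ 5^-]\ p\ 9^+\\
\to{}&0\ 8\ 7\ 3\ 2\ 1^-\ q\ 1^+\ 6\ 5^-\ q\ 5^+\ 4\ 9^-\ p\ 9^+=S'_j.
\end{aligned}
$$
Doing this in every copy proves the first claim.

*A potential.* Now suppose that $Z_{ij}=0$. Fix a sequence of moves and follow the individual character occurrences through it. Close each string into a circle. Let $\pi$ be the current successor permutation and $\pi_*$ the final one. Put $\sigma=\pi_*^{-1}\pi$, which is the identity at the end.

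A move that changes the circle cuts after three occurrences $o_1,o_2,o_3$, listed in circular order. It replaces $\sigma$ by $\sigma\circ(o_1\,o_2\,o_3)$. Let $\nu(\sigma)$ be the sum of $\lfloor\text{length}/2\rfloor$ over the cycles of $\sigma$, and call a move *useful* if it decreases $\nu$. There are three cases.

- If the three occurrences lie in three cycles, these merge and $\nu$ does not decrease.
- If they lie in two cycles, two cycles result. Then $\nu$ can decrease, by one, only if both original cycles have even length.
- If they lie in one cycle, one or three cycles result and $\nu$ decreases by at most one.

So the number of useful moves is at least the initial value of $\nu$, and a useful move never cuts after a fixed point. Nor does it cut after a point of a 3-cycle that follows the circular order. Such a move would have to use all three points of the cycle, and it would produce another 3-cycle.

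*The initial cycles.* Within one copy, let $\omega_h$ be the last character of $B_h$. Initially $\sigma$ contains the cycles
$$(\omega_0\,\omega_2\,\omega_7),\qquad(\omega_1\,\omega_3\,\omega_5),\qquad(\omega_4\,\omega_6\,\omega_8),$$
each of which follows the circular order.

Let $\tau$ send each cell of the copy to the cell in which its data occurrence finishes. Then $\sigma$ acts as $\tau$ on left guards and as $\tau^{-1}$ on data occurrences. It fixes all remaining occurrences. The copy therefore contributes $3+2\nu(\tau)$ to the potential.

The $i$-th cells of $U$ and $U'$ change their contents, so $\nu(\tau)\ge1$. If $\nu(\tau)=1$, then $\tau$ moves these two cells and at most one other. That third cell receives $p_i$ or $q_i$, so it is not in $D_j$.

Call a copy *locked* if $\tau$ fixes every cell of its $D_j$, and let $t'$ be the number of locked copies. Each locked copy contributes at least five, and each other copy at least seven. There are thus at least $5t+2(t-t')$ useful moves.

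*Each locked copy wastes a cut.* In a locked copy, consider the two arcs
$$\omega_0B_1B_2B_3B_4\qquad\text{and}\qquad\omega_5B_6B_7B_8.$$
Each of their occurrences is one of $\omega_0,\dots,\omega_8$ or a fixed point of $\sigma$. Take the first move that cuts after an occurrence in these arcs. It exists because $\sigma(\omega_0)\ne\omega_0$.

Before this move, both arcs are intact and $\sigma$ is unchanged on them. Two disjoint arcs have only one circular arrangement, so all three 3-cycles still follow the circular order. This move is therefore not useful.

A move has three cuts, so at least $t'/3$ moves are not useful. The total is at least $5t+2(t-t')+t'/3\ge16t/3$. ∎

### B. Binary strings and space bounds

**Theorem 2.** *For every $Z\in\{0,1\}^{N\times N'}$ and every integer $t\ge1$, there are binary strings $x_1,\dots,x_N,y_1,\dots,y_{N'}$ of a common length $O(t^2NN'\log(2tNN'))$ such that*
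$$Z_{ij}=1\ \Rightarrow\ EDM(x_i,y_j)\le5t,\qquad Z_{ij}=0\ \Rightarrow\ EDM(x_i,y_j)\ge16t/3.$$
*These bounds remain valid when the strings are padded with zeros to any larger common length.*

*Proof.* Give each pair (character, layer), with $16t$ layers, a distinct codeword $110\,\xi_10\,\xi_20\cdots\xi_r0$. Here the $\xi$'s are bits, $r=O(\log(2tNN'))$, and the assignment does not depend on $Z$. Obtain $x_i$ and $y_j$ from $S_i^{(t)}$ and $S_j'^{(t)}$ by replacing each character with its $16t$ codewords. The first implication follows from Lemma 5.

Suppose that $s<16t/3$ operations turn $x_i$ into $y_j$. Each operation cuts or alters at most three codeword occurrences that were still intact. Since $3s<16t$, all codewords of some layer remain intact.

The pattern $11$ occurs in $y_j$ only at the start of a codeword, even after padding. So these intact occurrences finish as codewords of the same layer in $y_j$, and by counting they are all of them. A character operation preserves their order, and a move either preserves it or acts on it as one move. Hence at most $s$ moves turn $S_i^{(t)}$ into $S_j'^{(t)}$, and Lemma 5 gives $Z_{ij}=1$. ∎

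In a *sketching scheme*, each string is encoded separately using shared randomness. An arbitrary decoder sees two sketches and the randomness, and must succeed with probability at least $2/3$ on each pair.

**Corollary 2.** *There is a universal constant $\varepsilon_0>0$ such that the following hold for binary strings of length $L$.*

*(i) Sketches that decide whether $EDM\le5$ need $\Omega(\sqrt{L/\log L})$ bits.*

*(ii) For every $\beta\ge1$ and $L$ sufficiently large, sketches that estimate $k_\beta$ within additive error $\varepsilon_0$ need $\Omega(\sqrt{L/\log L}/\beta)$ bits.*

*(iii) A randomized algorithm that reads the two strings once, one after the other, and decides whether $EDM\le5$ needs $\Omega(L/\log L)$ bits of memory.*

*Proof.* Apply Theorem 2 to a uniform matrix with $N=N'=\Omega(\sqrt{L/\log L}/t)$. Suppose that $s$-bit sketches distinguish its two cases. The $2N$ sketches then predict each of the $N^2$ independent entries with probability at least $2/3$. Fano's inequality gives
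$$2Ns\ge(1-H_2(1/3))N^2,$$
where $H_2$ is the binary entropy. Taking $t=1$ proves (i).

For (ii), take $t=\lceil\beta/5\rceil$, so that $1/5\le t/\beta\le1$. The kernel values in the two cases differ by at least $e^{-5}(1-e^{-1/15})$. Let $\varepsilon_0$ be one third of this number.

For (iii), take $t=N'=1$ and $N=\Omega(L/\log L)$, and present $y_1$ followed by $x_i$. The stream up to the encoding of $U$ in $x_i$ does not depend on $i$, and the rest does not depend on $Z$. The memory at that point therefore predicts every $Z_{i1}$ with probability at least $2/3$. It must contain at least $(1-H_2(1/3))N$ bits. ∎

## VII. Conclusion

Allowing moves lowers the distortion with which edit distance can be embedded into $L_1$. At the small distances that determine a kernel, we have shown that it has the opposite effect:

1. **Embeddings:** no embedding into Hilbert space or $L_1$ has length-independent guarantees (Section V).
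2. **Sketches:** accurate kernel evaluation needs polynomially many bits per string at every fixed bandwidth $\beta\ge1$ (Section VI).
3. **Working memory:** one-pass computation needs almost linear space at distance five (Section VI).

These are worst-case results, and they are consistent with the classification accuracy reported in [1]. Two questions remain open. The distance at which a move-stable embedding can begin to separate all pairs lies between $(\log\log L)^{1-o(1)}$ and the ESP bound $O(\log L\log^*L)$. Our theorems also do not exclude constant-size sketches with an arbitrary decoder that distinguish one move from a sufficiently large constant number of moves.

## References

[1] Y. Tabei, Y. Yamanishi and R. Pagh, "Space-efficient feature maps for string alignment kernels," arXiv:1802.06382, 2018.

[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," NIPS, 2007.

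[3] G. Cormode and S. Muthukrishnan, "The string edit distance matching problem with moves," *ACM Trans. Algorithms*, 2007.

[4] D. Chakraborty, E. Goldenberg and M. Koucký, "Streaming algorithms for embedding and computing edit distance in the low distance regime," STOC, 2016.

[5] D. Belazzougui and Q. Zhang, "Edit distance: Sketching, streaming and document exchange," FOCS, 2016.

[6] M. Koucký and M. Saks, "Almost linear size edit distance sketch," STOC, 2024.

[7] G. Cormode, S. Muthukrishnan and S. C. Sahinalp, "Permutation editing and matching via embeddings," ICALP, 2001.

[8] K. Cheng, Z. Jin, X. Li and K. Wu, "Block edit errors with transpositions: Deterministic document exchange protocols and almost optimal binary codes," arXiv:1809.00725, 2018.

[9] S. Khot and A. Naor, "Nonembeddability theorems via Fourier analysis," *Math. Ann.*, 2006.

[10] A. Andoni and R. Krauthgamer, "The computational hardness of estimating edit distance," *SIAM J. Comput.*, 2010.

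[11] OpenAI, "Edit distance in $\ell_1$: Matching bounds up to constants in the exponent," preprint, github.com/openai/math, 2026.

[12] E. Verbin and W. Yu, "The streaming complexity of cycle counting, sorting by reversals, and other problems," SODA, 2011.

[13] S. Assadi, G. Kol, R. R. Saxena and H. Yu, "Multi-pass graph streaming lower bounds for cycle counting, MAX-CUT, matching size, and other problems," FOCS, 2020.

[14] A. Andoni, A. Goldberger, A. McGregor and E. Porat, "Homomorphic fingerprints under misalignments: Sketching edit and shift distances," STOC, 2013.

[15] C. Cortes, P. Haffner and M. Mohri, "Rational kernels: Theory and algorithms," *J. Mach. Learn. Res.*, 2004.

[16] I. Aharoni, B. Maurey and B. S. Mityagin, "Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces," *Israel J. Math.*, 1985.

[17] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, 1993.

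[18] E. Ukkonen, "Approximate string-matching with $q$-grams and maximal matches," *Theoret. Comput. Sci.*, 1992.

[19] V. Bafna and P. A. Pevzner, "Sorting by transpositions," *SIAM J. Discrete Math.*, 1998.

[20] I. Elias and T. Hartman, "A 1.375-approximation algorithm for sorting by transpositions," *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 2006.

[21] L. Babai, A. Gál, P. G. Kimmel and S. V. Lokam, "Communication complexity of simultaneous messages," *SIAM J. Comput.*, 2003.

## Appendix: Proof of Lemma 1

Replacing $X_0$ by $uX_0$, we may assume that $u=1$. Put
$$p=\langle X_1,X_0\rangle,\qquad D=\|X_1-X_0\|^2,\qquad G=D-\mu=2(|p|-\mathrm{Re}\,p).$$
Since $b\le2$, we have $bD\le2G+b\mu$. It therefore suffices to prove
$$|P(z_1)-P(z_0)|^2\le16(G+bD).\tag{8}$$

If $b\ge1/4$, the left side is at most $4|z_1-z_0|^2\le4D\le16bD$.

Suppose that $b<1/4$. Then $|z_0|^2$ and $|z_1|^2$ exceed $3/4$. The left side of (8) equals $2-2\cos\theta$, where $\theta=\arg(z_1\bar z_0)$. Let $r_t=X_t-z_tv$. We have
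$$p=z_1\bar z_0+\langle r_1,r_0\rangle,\qquad\|r_0\|^2+\|r_1\|^2\le b,$$
and hence $|\langle r_1,r_0\rangle|\le1/8$.

If $\cos\theta\le0$, then $\mathrm{Re}\,p\le1/8$ and $|p|\ge5/8$. Thus $G\ge1$, and (8) holds.

If $\cos\theta>0$, then $2-2\cos\theta\le2\sin^2\theta$. Furthermore,
$$(\mathrm{Im}\,p)^2=(|p|-\mathrm{Re}\,p)(|p|+\mathrm{Re}\,p)\le G$$
and
$$|\mathrm{Im}\langle r_1,r_0\rangle|=|\mathrm{Im}\langle r_1-r_0,r_0\rangle|\le\sqrt{bD}.$$
It follows that $\tfrac34|\sin\theta|\le\sqrt G+\sqrt{bD}$. The left side of (8) is then at most $\tfrac{64}9(G+bD)$. ∎
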